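# Sharp Size–Accuracy Exponents for Semidefinite Relaxations of Treewidth at Least Three in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—A quadratic optimization problem can be rewritten so that its sparsity graph has small treewidth. Its semidefinite programming (SDP) relaxation then has a low-rank solution, but may give a weaker bound. This paper determines the cost of keeping the bound. Fix quadratic constraints in $q$ variables whose feasible set has nonempty interior and whose dense SDP relaxation has a bounded feasible set. Let $3\le t\le q-1$, and consider reformulations of treewidth at most $t$ whose constraints do not depend on the objective. The smallest one that loses at most $\varepsilon$ on every normalized quadratic objective has size $\varepsilon^{-(q-t)/2}$, up to a polylogarithmic factor as $\varepsilon\to0$. The same proof shows that, for fixed $4\le k<n$, the least number of $k\times k$ semidefinite blocks in an $\varepsilon$-approximate lift of the $n\times n$ semidefinite cone is $\varepsilon^{-(n-k)/2}$, again up to a polylogarithmic factor.**

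## I. Introduction

Sparsity helps an SDP relaxation in two ways. If the sparsity graph has treewidth $t$, the semidefinite constraint splits into blocks of order at most $t+1$. Moreover, an optimal solution, when one exists, can be chosen with rank at most $t+1$ [1], [2]. Madani, Fazelnia and Lavaei [1] showed that sparsity can always be created: every polynomial optimization problem is equivalent to a quadratically constrained quadratic program (QCQP) of treewidth 1. They observed that their procedures weaken the SDP bound, recommended stopping at an intermediate level of sparsity, and left the study of this trade-off as future work.

This paper asks how well any procedure can do at an intermediate level. Write $\hat{\mathbf x}=(1,\mathbf x)$ and consider

$$\min_{\mathbf x\in\mathbb R^q}\ \hat{\mathbf x}^T\mathbf P_0\hat{\mathbf x}\qquad\text{s.t.}\quad \hat{\mathbf x}^T\mathbf P_j\hat{\mathbf x}\le0,\quad j=1,\dots,l. \tag{1}$$

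Its dense SDP relaxation minimizes $\langle\mathbf P_0,\mathbf Y\rangle$ over

$$\mathcal D=\{\mathbf Y\in\mathbb S^{q+1}_+ : Y_{00}=1,\ \langle\mathbf P_j,\mathbf Y\rangle\le0\ \text{ for } j=1,\dots,l\}. \tag{2}$$

Fix the constraints, and assume that the feasible set of (1) has nonempty interior and that $\mathcal D$ is bounded. Consider equivalent QCQPs of treewidth at most $t$ whose constraints are independent of $\mathbf P_0$. Let $N_t(\varepsilon)$ be the least size of one whose SDP bound is at most $\varepsilon$ below the dense bound whenever $\|\mathbf P_0\|_F\le1$. We prove that, for $3\le t\le q-1$ and small $\varepsilon$,

$$\frac{\varepsilon^{-(q-t)/2}}{(\log(1/\varepsilon))^{C}}\ \le\ N_t(\varepsilon)\ \le\ C\,\varepsilon^{-(q-t)/2}, \tag{3}$$

where $C$ depends only on $q$ and the constraints. Two consequences follow in this range of $t$:

i) Each unit of treewidth that is removed multiplies the necessary size by $\varepsilon^{-1/2}$, up to logarithms. The exponent is the same for all constraints that satisfy the assumptions.

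ii) The upper bound is attained by imposing semidefiniteness on a net of subspaces. No use of auxiliary variables improves its exponent.

### A. Related Work

Fawzi [3] proved that $\mathbb S^3_+$ has no exact lift over finitely many blocks of order 2. Averkov [4] proved that $\mathbb S^n_+$ has no exact lift over finitely many blocks of order $k<n$, and Saunderson [5] extended the obstruction to other cones. These theorems give no rate of approximation. The absence of an exact lift does not by itself make approximation expensive: Ben-Tal and Nemirovski [6] approximate $\mathbb S^2_+$ with $O(\log(1/\varepsilon))$ linear inequalities.

The closest work is that of Song and Parrilo [7], who ask how well $N$ blocks of order $k$ can approximate $\mathbb S^n_+$. Extending a polyhedral bound of Fawzi [8], they prove $N\ge\exp(c\min\{\sqrt n,n/k\})$ at constant accuracy. Other lower bounds in growing dimension appear in [9]–[11]. The bound of [7] stays bounded when $n$ is fixed and $\varepsilon\to0$. Corollary 2 below answers their question in that regime for all $4\le k<n$, up to logarithms. The upper bound uses the subspace approximations studied in [7]. The main contribution here is the matching lower bound for arbitrary lifts.

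The lower bound has three steps.

- **Factorization:** A sparse relaxation expresses the squared vertical distance between a point and a hyperplane, up to a small error, as a sum of squares of low-rank kernels. This is the standard argument of [12], [13].
- **Near incidences:** A large product set with many nearly incident pairs must have many incident pairs. This is a corruption bound in the sense of [14], [9]. Its planar case rests on the classical smoothing property of the Radon transform, which also underlies comparisons of incidence counts such as those in [15]. The passage to higher dimensions adapts the conditioning used in direct-sum arguments for information cost [16].
- **Covering:** A low-rank kernel is reduced to product sets in two ways, by a net and by pivoting. The second is an approximate relative of the search for complete bipartite subgraphs of incidence graphs [17]. A volume estimate shows that one of the two is always efficient enough to give the sharp exponent. That estimate uses a rescaling of the factors, in the spirit of [18], and accounts for overlapping rectangles, in the spirit of [19].

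### B. Notations

$\mathbb S^n$ and $\mathbb S^n_+$ denote the real symmetric and positive semidefinite matrices of order $n$. The trace inner product and the Euclidean inner product are both written $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the $L^2$ norm of a function, and $|A|$ is the Lebesgue measure of a set. Coordinates of $\mathbb R^{q+1}$ are indexed from 0, with unit vectors $\mathbf e_0,\dots,\mathbf e_q$.

The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on the fixed dimensions and, where relevant, on the fixed constraints. They never depend on $\varepsilon$ or on the size of a formulation.

## II. Sparse Quadratic Formulations

This section defines the admissible reformulations, constructs one that attains the upper bound in (3), and converts an arbitrary one into a factorization.

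**Definition 1.** *A* **quadratic formulation** *of a set $\mathcal F\subseteq\mathbb R^q$ consists of $r$ inequalities $\mathbf u^T\mathbf M_j\mathbf u\le d_j$ in a variable $\mathbf u\in\mathbb R^n$, finitely many equalities of the same form, and a linear map $\Lambda:\mathbb S^n\to\mathbb S^{q+1}$, such that*

$$\{\Lambda(\mathbf u\mathbf u^T):\mathbf u\text{ feasible}\}=\{\hat{\mathbf x}\hat{\mathbf x}^T:\mathbf x\in\mathcal F\}.$$

*Its* **size** *is $n+r$. Its* **sparsity graph** *joins $i\neq j$ if $u_iu_j$ occurs in a constraint or in $\Lambda(\mathbf u\mathbf u^T)$, and its* **treewidth** *is that of this graph. Its SDP relaxation replaces $\mathbf u\mathbf u^T$ by $\mathbf W\succeq0$. The infimum of $\langle\mathbf P_0,\Lambda(\mathbf W)\rangle$ over the relaxation is denoted by $v(\mathbf P_0)$.*

Leaving equalities uncounted only strengthens the lower bound. The upper bound also holds when they are counted.

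For the feasible set of (1), the **loss** of a formulation is

$$\sup_{\|\mathbf P_0\|_F\le1}\Big(\min_{\mathbf Y\in\mathcal D}\langle\mathbf P_0,\mathbf Y\rangle-v(\mathbf P_0)\Big).$$

Thus $N_t(\varepsilon)$ is the least size of a formulation with treewidth at most $t$ and loss at most $\varepsilon$.

**Example 1.** *The dense formulation has $\mathbf u=\pm\hat{\mathbf x}$, the identity map as $\Lambda$, treewidth $q$ and loss zero. The vertex duplication and edge elimination procedures of [1] stay within Definition 1 when their substitutions are also made in $\Lambda$. Diagonalizing the objective, as in the third procedure of [1], does not, because it makes the constraints depend on $\mathbf P_0$. Some such restriction is necessary. Otherwise one could add the constraint that the objective is at least its optimal value.*

### A. Sparsification by Subspaces

**Theorem 1.** *Suppose that the feasible set $\mathcal F$ of (1) has nonempty interior and that $\mathcal D$ is bounded. For $1\le t\le q-1$ and small $\varepsilon$, one has $N_t(\varepsilon)\le C\varepsilon^{-(q-t)/2}$.*

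*Proof.* Let $0<\eta\le1/2$ and write $\mathbb R^{q+1}=\mathbb R^t\oplus\mathbb R^{q+1-t}$. Choose an $\eta$-net with at most $C\eta^{-(q-t)}$ points on the unit sphere of the second summand. For each net point $\mathbf g$, let $E_{\mathbf g}=\mathbb R^t\oplus\mathbb R\mathbf g$. Every unit vector is within $\eta$ of a unit vector in some $E_{\mathbf g}$.

Form a list of matrices $\mathbf V_\nu$ consisting of a basis matrix for each $E_{\mathbf g}$, the matrices $[\mathbf e_i\ \ \mathbf e_j]$ for $0\le i<j\le q$, and the matrices $[\mathbf e_0\ \ \mathbf e_i+\mathbf e_j]$ for $1\le i<j\le q$. Give each its own group of variables $\mathbf u_\nu$, with one variable per column. Let $\Lambda$ read each entry of $\mathbf Y=\Lambda(\mathbf u\mathbf u^T)$ from the corresponding entry of one block $\mathbf u_\nu\mathbf u_\nu^T$ of type $[\mathbf e_i\ \ \mathbf e_j]$. Impose

$$\mathbf u_\nu\mathbf u_\nu^T=\mathbf V_\nu^T\mathbf Y\mathbf V_\nu\ \text{ for all }\nu,\qquad Y_{00}=1,\qquad\langle\mathbf P_j,\mathbf Y\rangle\le0\ \text{ for } j=1,\dots,l.$$

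The sparsity graph is contained in a disjoint union of cliques of order at most $t+1$.

For $\mathbf x\in\mathcal F$, the choice $\mathbf u_\nu=\mathbf V_\nu^T\hat{\mathbf x}$ is feasible and gives $\mathbf Y=\hat{\mathbf x}\hat{\mathbf x}^T$. Conversely, let $\mathbf u$ be feasible and put $x_i=Y_{0i}$. The blocks of types $[\mathbf e_0\ \ \mathbf e_i]$ and $[\mathbf e_0\ \ \mathbf e_i+\mathbf e_j]$ have determinant zero. This gives $Y_{ii}=x_i^2$ and then $Y_{ij}=x_ix_j$. Hence the system is a quadratic formulation of $\mathcal F$.

Now let $\mathbf Y=\Lambda(\mathbf W)$ for a feasible point $\mathbf W$ of the relaxation. Then $\mathbf Y$ is positive semidefinite on each $E_{\mathbf g}$. Put $\lambda=\lambda_{\max}(\mathbf Y)>0$, and suppose that $\mathbf w$ is a unit eigenvector with eigenvalue $-\delta<0$. Some unit vector $\mathbf w'\in E_{\mathbf g}$ makes an angle $\vartheta$ with $\mathbf w$, where $\sin\vartheta\le\eta$. Since $0\le\mathbf w'^T\mathbf Y\mathbf w'\le-\delta\cos^2\vartheta+\lambda\sin^2\vartheta$, we obtain

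$$\mathbf Y\succeq-2\eta^2\lambda\,\mathbf I. \tag{4}$$

Averaging $\hat{\mathbf x}\hat{\mathbf x}^T$ over a ball in $\mathcal F$ gives $\mathbf Y^\circ\in\mathcal D$ with $\mathbf Y^\circ\succeq\kappa\mathbf I$ for some $\kappa>0$. Set $s=2\eta^2\lambda/\kappa$. By (4), the matrix $\mathbf Y'=(\mathbf Y+s\mathbf Y^\circ)/(1+s)$ lies in $\mathcal D$.

Let $R$ bound the Frobenius norm on $\mathcal D$. Then $\lambda\le(1+s)R$, so $\lambda\le2R$ once $4\eta^2R\le\kappa$. Consequently

$$\|\mathbf Y-\mathbf Y'\|_F=s\|\mathbf Y'-\mathbf Y^\circ\|_F\le8R^2\eta^2/\kappa.$$

Taking $\eta=c\sqrt\varepsilon$ makes the loss at most $\varepsilon$. □

### B. From Relaxations to Factorizations

Put $m=q-1$ and define

$$\mathcal H=[0,1]^m\times[0,1],\qquad\mathcal P=[0,1]^m\times[0,m+2].$$

Regard $h=(a,b)\in\mathcal H$ as a hyperplane and $p=(\xi,y)\in\mathcal P$ as a point. Their signed vertical distance is

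$$z(h,p)=y-a\cdot\xi-b.$$

**Definition 2.** *A* **$(k,N,\varepsilon)$-factorization** *is a collection of maps $\phi_i:\mathcal H\to\mathbb R^k$ and $\psi_i:\mathcal P\to\mathbb R^k$, for $i=1,\dots,N$, such that*

$$\Big|\sum_{i=1}^N\langle\phi_i(h),\psi_i(p)\rangle^2-z(h,p)^2\Big|\le\varepsilon\quad\text{on }\mathcal H\times\mathcal P.$$

**Lemma 1.** *Let $\mathcal F\subseteq\mathbb R^q$ have nonempty interior. Suppose that a quadratic formulation of $\mathcal F$ has size $N$, has treewidth at most $k-1$, and satisfies $v(\mathbf w\mathbf w^T)\ge-\varepsilon$ for all unit vectors $\mathbf w$. Then a $(k,\,k^2(N+1),\,C\varepsilon)$-factorization exists.*

*Proof.* Choose an invertible affine map $p\mapsto\mathbf x(p)$ that sends $\mathcal P$ into $\mathcal F$. Then $z(h,p)=\mathbf w(h)^T\hat{\mathbf x}(p)$ with $\|\mathbf w(h)\|^2\le C_0$ for a constant $C_0$.

Take a tree decomposition with at most $n$ bags, each of at most $k$ vertices. Let $\mathcal K$ be the product of $\mathbb R^r_+$ and one semidefinite cone for each bag. For a symmetric $\mathbf W$ satisfying the equalities, let $\mathcal E(\mathbf W)$ list its inequality slacks and its principal submatrices on the bags. The image of $\mathcal E$ is an affine space $\mathcal L$. Every vertex and edge lies in a bag, so $\langle\mathbf w(h)\mathbf w(h)^T,\Lambda(\mathbf W)\rangle$ is a linear function $\lambda_h$ of $\mathcal E(\mathbf W)$.

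A partial symmetric matrix on a chordal graph has a positive semidefinite completion if its submatrices on all cliques are positive semidefinite [20]. Apply this to the graph obtained by making every bag a clique. It shows that every point of $\mathcal K\cap\mathcal L$ comes from a feasible point of the relaxation. Hence $\lambda_h+C_0\varepsilon\ge0$ on $\mathcal K\cap\mathcal L$.

Let $\mathcal K'$ be the smallest face of $\mathcal K$ containing $\mathcal K\cap\mathcal L$. This face is a product of semidefinite cones, so it is self-dual in its span. Its relative interior meets $\mathcal L$. Strong conic duality therefore gives $\mathbf A(h)\in\mathcal K'$ and $\gamma(h)\ge0$ such that

$$\lambda_h+C_0\varepsilon=\langle\mathbf A(h),\cdot\rangle+\gamma(h)\quad\text{on }\mathcal K\cap\mathcal L. \tag{5}$$

Evaluate (5) at $\mathcal E(\mathbf u\mathbf u^T)$, where $\mathbf u$ is a feasible point representing $\mathbf x(p)$. The left side becomes $z(h,p)^2+C_0\varepsilon$. The right side is a sum of at most $N+1$ inner products of positive semidefinite matrices of order at most $k$, one depending on $h$ and the other on $p$. Writing each matrix as a sum of $k$ matrices of rank at most one completes the proof. □

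## III. Near Incidences of Points and Hyperplanes

This section compares pairs at vertical distance $s$ with incident pairs. Throughout, $\alpha$ and $\beta$ are bounded nonnegative Borel functions of bounded support on $[0,1]^m\times\mathbb R$. Define

$$I_s(\alpha,\beta)=\int\alpha(a,b)\,\beta(\xi,a\cdot\xi+b+s)\,da\,db\,d\xi.$$

For a fixed $s>0$, let $\pi$ be the measure whose density is this integrand. View it as a measure on pairs $(h,p)$ with $z(h,p)=s$. Its total mass is $I_s$, and its marginals have densities $\alpha\bar\beta$ and $\beta\bar\alpha$, where

$$\bar\beta(a,b)=\int\beta(\xi,a\cdot\xi+b+s)\,d\xi,\qquad\bar\alpha(\xi,y)=\int\alpha(a,y-a\cdot\xi-s)\,da.$$

The ratios $R(h)=\alpha/\bar\beta$ and $R'(p)=\beta/\bar\alpha$ are positive and finite $\pi$-almost everywhere, and

$$\int R\,d\pi\le\|\alpha\|^2,\qquad\int R'\,d\pi\le\|\beta\|^2. \tag{6}$$

### A. The Planar Case

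**Lemma 2.** *If $m=1$, then for every $T>0$,*

$$\pi\{RR'\le T\}\le I_0+28\sqrt{sT}\,I_s.$$

*Proof.* Taking Fourier transforms in the last variable gives

$$I_s-I_0=\int(e^{2\pi\mathrm i\omega s}-1)\iint\overline{\hat\alpha(a,\omega)}\,\hat\beta(\xi,\omega)\,e^{2\pi\mathrm i\omega a\xi}\,da\,d\xi\,d\omega.$$

By Plancherel's theorem, the operator with kernel $e^{2\pi\mathrm i\omega a\xi}$ has norm at most $|\omega|^{-1/2}$ on $L^2[0,1]$. Also $|e^{2\pi\mathrm i\omega s}-1|\le4\sqrt{|\omega|s}$. The Cauchy–Schwarz inequality yields

$$|I_s-I_0|\le4\sqrt s\,\|\alpha\|\,\|\beta\|. \tag{7}$$

For integers $i,j$, let $\alpha^{(i)}$ be the restriction of $\alpha$ to $\{2^{i-1}<R\le2^i\}$, and let $\beta^{(j)}$ be the restriction of $\beta$ to $\{2^{j-1}<R'\le2^j\}$. Denote the $\pi$-masses of these two events by $\pi_i$ and $\pi'_j$. Then

$$\|\alpha^{(i)}\|^2\le2^i\pi_i,\qquad\|\beta^{(j)}\|^2\le2^j\pi'_j,\qquad\sum_i\pi_i=\sum_j\pi'_j=I_s.$$

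Applying (7) to each pair of restrictions gives

$$\pi\{RR'\le T\}\le\sum_{2^{i+j}<4T}I_s(\alpha^{(i)},\beta^{(j)})\le I_0+4\sqrt s\sum_{2^{i+j}<4T}2^{(i+j)/2}\sqrt{\pi_i\pi'_j}.$$

For each fixed value of $i+j$, the sum of $\sqrt{\pi_i\pi'_j}$ is at most $I_s$. The remaining geometric series is at most $7\sqrt T$. □

### B. Arbitrary Dimension

**Lemma 3.** *For every $m\ge1$ and $s>0$,*

$$I_s(\alpha,\beta)\le4m\,I_0(\alpha,\beta)+Cs^{m/2}\|\alpha\|\,\|\beta\|. \tag{8}$$

*Proof.* Assume that $I_s>4mI_0$, since otherwise there is nothing to prove. For $0\le j\le m$, define the following functions of $(a,b,\xi)$:

$$\alpha_j=\int\alpha\big(a_{\le j},\,a'_{>j},\ b+(a_{>j}-a'_{>j})\cdot\xi_{>j}\big)\,da'_{>j},$$

$$\beta_j=\int\beta\big(\xi'_{\le j},\,\xi_{>j},\ a_{\le j}\cdot\xi'_{\le j}+a_{>j}\cdot\xi_{>j}+b+s\big)\,d\xi'_{\le j}.$$

Thus $\alpha_m=\alpha$, $\alpha_0=\bar\alpha$, $\beta_0=\beta$ and $\beta_m=\bar\beta$.

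Fix $j\ge1$. For each value of $\chi=(a_{<j},\xi_{>j})$, define planar functions

$$\alpha^\chi(a_j,b')=\int\alpha\big(a_{\le j},\,a'_{>j},\ b'-a'_{>j}\cdot\xi_{>j}\big)\,da'_{>j},$$

$$\beta^\chi(\xi_j,y')=\int\beta\big(\xi'_{<j},\,\xi_{\ge j},\ y'+a_{<j}\cdot\xi'_{<j}\big)\,d\xi'_{<j}.$$

Substitute $b'=b+a_{>j}\cdot\xi_{>j}$ and $y'=y-a_{<j}\cdot\xi_{<j}$, so that $z=y'-a_j\xi_j-b'$. Fubini's theorem gives $I_s(\alpha,\beta)=\int I_s(\alpha^\chi,\beta^\chi)\,d\chi$, and likewise for $I_0$. It also shows that the image of $\pi$ in the variables $(\chi,a_j,b',\xi_j)$ is $\pi^\chi\,d\chi$, where $\pi^\chi$ is the planar measure of $(\alpha^\chi,\beta^\chi)$.

Under this substitution,

$$\alpha^\chi=\alpha_j,\qquad\beta^\chi=\beta_{j-1},\qquad\overline{\alpha^\chi}=\alpha_{j-1},\qquad\overline{\beta^\chi}=\beta_j,$$

where the bars denote the planar averages. These four quantities are positive $\pi$-almost everywhere, and the product of the two planar ratios is

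$$Q_j=\frac{\alpha_j\,\beta_{j-1}}{\alpha_{j-1}\,\beta_j}.$$

Take $T=(112m)^{-2}s^{-1}$. Integrating Lemma 2 over $\chi$ gives

$$\pi\{Q_j\le T\}\le I_0+\frac{I_s}{4m}\le\frac{I_s}{2m}.$$

Hence all of $Q_1,\dots,Q_m$ exceed $T$ on a set of mass at least $I_s/2$. Their product telescopes to $RR'$. By (6) and the Cauchy–Schwarz inequality,

$$\tfrac12T^{m/2}I_s\le\int\sqrt{RR'}\,d\pi\le\|\alpha\|\,\|\beta\|.$$

This proves (8). □

## IV. Lower Bound on the Size

Lemma 3 concerns product sets, whereas a factorization consists of kernels of rank up to $k$. This section connects the two and derives the lower bound.

### A. Two Covering Procedures

Let $A\subseteq\mathcal H$ and $B\subseteq\mathcal P$ be Borel sets of positive measure. Let $k\ge2$, let $\phi:A\to\mathbb R^k$ and $\psi:B\to\mathbb R^k$ be Borel maps with finitely many values, and put $g(h,p)=\langle\phi(h),\psi(p)\rangle$.

**Definition 3.** *A* **family of multiplicity at most $D$** *is a finite collection of Borel rectangles $A_\tau\times B_\tau\subseteq A\times B$ such that the sets $A_\tau$ are pairwise disjoint and each point belongs to at most $D$ of the sets $B_\tau$.*

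The rectangles of such a family are disjoint. By the Cauchy–Schwarz inequality,

$$\sum_\tau\sqrt{|A_\tau||B_\tau|}\le\sqrt{D|A||B|}. \tag{9}$$

The first procedure is efficient when the inner products of interest are not too small.

**Lemma 4.** *Suppose that $\phi$ and $\psi$ take values in the unit sphere, and let $0<\theta\le4$. There is a family of multiplicity at most $C\theta^{-(k-2)}$ that covers $\{|g|\le\theta\}$ and on whose rectangles $|g|\le3\theta$.*

*Proof.* Take a maximal $\theta$-separated set $\{e_\tau\}$ on the unit sphere. Assign each $h$ to one set $A_\tau$ with $\|\phi(h)-e_\tau\|\le\theta$, and let $B_\tau=\{p:|\langle e_\tau,\psi(p)\rangle|\le2\theta\}$. The covering property and the bound on $|g|$ follow from the triangle inequality.

Fix $p$. The open caps of radius $\theta/2$ around those $e_\tau$ with $p\in B_\tau$ are disjoint. Each has area at least $c\theta^{k-1}$, and all lie in a band of area at most $C\theta$. This bounds the multiplicity. □

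The second procedure is efficient when the pairs of interest are dense in $A\times B$.

**Lemma 5.** *Suppose that $\|\phi\|,\|\psi\|\le1$ pointwise. Let $L\ge2$ be an integer, $\theta\ge2^{1-L}$ and $0<\zeta\le1$. Let $X\subseteq A\times B$ be a Borel set with $|X|\ge\zeta|A||B|$ on which $|g|\le\theta$. There is a family of multiplicity at most $L^C\zeta^{-(k-2)}$ that covers at least an $L^{-C}$ fraction of $X$ and on whose rectangles $|g|\le C\theta$.*

*Proof.* We use induction on $k$. Split $A$ into $L$ classes: the small class $\{\|\phi\|\le2^{1-L}\}$ and the classes $\{r/2<\|\phi\|\le r\}$ for $r=1,\frac12,\dots,2^{2-L}$. Split $B$ in the same way, with parameter $r'$. For some pair of classes $A',B'$, the set $X'=X\cap(A'\times B')$ has measure at least $|X|/L^2$. If either class is small, or if $rr'\le\theta$, the single rectangle $A'\times B'$ suffices. Assume otherwise.

If $k=2$, apply Lemma 4 on $A'\times B'$ to the normalized vectors, with parameter $4\theta/(rr')$. The resulting family covers $X'$, has bounded multiplicity, and satisfies $|g|\le12\theta$.

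Let $k\ge3$ and put $\zeta'=\zeta/(2L^2)$. Call $h\in A'$ *heavy* if its section $X'_h$ has measure at least $\zeta'|B|$. Heavy sections carry at least half of $X'$.

Sample $J=\lceil1/\zeta'\rceil$ points $p_1,\dots,p_J$ independently and uniformly from $B$. A heavy section contains a sample point with probability at least $1-1/e$. Fix a sample for which the heavy sections that are hit carry at least a quarter of $X'$. Let $A_j$ be the set of heavy $h$ for which $p_j$ is the first sample point in $X'_h$.

Consider $j$ with $|A_j|>0$. Then $p_j\in B'$. With $e=\psi(p_j)/\|\psi(p_j)\|$, we have

$$|\langle\phi(h),e\rangle\langle\psi(p),e\rangle|\le\frac{2\theta}{r'}\cdot r'=2\theta\quad\text{on }A_j\times B'.$$

Projecting both maps onto $e^\perp$ therefore changes $g$ by at most $2\theta$ on this rectangle. The set $X'\cap(A_j\times B')$ has density at least $\zeta'$ in it. Apply the induction hypothesis there, with parameters $k-1$, $3\theta$, $\zeta'$ and the same $L$.

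The sets $A_j$ are disjoint, so the union of the resulting families is again a family. Its multiplicity is at most $JL^C(\zeta')^{-(k-3)}$. All three assertions follow after enlarging $C$. □

**Lemma 6.** *Suppose that $\phi$ and $\psi$ take values in the unit sphere, $L\ge2$ is an integer, and $2^{1-L}\le\theta\le1/2$. Let $X\subseteq A\times B$ be a Borel set of density $\zeta=|X|/(|A||B|)>0$ on which $\theta<|g|\le2\theta$. There is a family of multiplicity at most*

$$D=L^C\max\{\theta,\zeta\}^{-(k-2)} \tag{10}$$

*that covers at least an $L^{-C}$ fraction of $X$ and on whose rectangles $|g|\ge\theta/2$.*

*Proof.* Apply Lemma 4 if $\theta\ge\zeta$ and Lemma 5 otherwise, in both cases with $2\theta$ in place of $\theta$. This gives the required coverage and multiplicity, with $|g|\le C\theta$ on each rectangle $A_\tau\times B_\tau$.

The functions $g(h,\cdot)$ on $B_\tau$, for $h\in A_\tau$, lie in a space of dimension at most $k$ and have supremum norm at most $C\theta$. By the volumetric covering bound, $A_\tau$ splits into a bounded number of parts within which these functions differ by at most $\theta/2$. Pair each part with the set of $p\in B_\tau$ such that $|g(h,p)|>\theta$ for some $h$ in that part.

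No covered point of $X$ is lost, and the multiplicity grows by a constant factor. On each new rectangle, $|g|\ge\theta/2$. □

### B. Number of Terms in a Factorization

**Theorem 2.** *Fix integers $m$ and $k$ with $4\le k\le m+1$. For small $\varepsilon$, every $(k,N,\varepsilon)$-factorization satisfies*

$$N\ge\varepsilon^{-(m+2-k)/2}(\log(1/\varepsilon))^{-C}.$$

*Proof.* We may assume that $N\le\varepsilon^{-m}$. Put $\ell=\log(1/\varepsilon)$ and $\sigma=\sqrt\varepsilon\,\ell^K$, where the constant $K\ge1$ is chosen in Step 4. Until that choice, no constant depends on $K$, although the required smallness of $\varepsilon$ may.

*Step 1: Normalization.* Partition $\mathcal H$ and $\mathcal P$ into boxes with side lengths between $\varepsilon/2$ and $\varepsilon$. On each box, replace every map by its value at one fixed point of the box. The maps are now Borel with finitely many values. Write $f_i=\langle\phi_i,\psi_i\rangle$ and $S=\sum_if_i^2$. Since $z^2$ is Lipschitz,

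$$|S-z^2|\le C\varepsilon. \tag{11}$$

Let $\Gamma_i=\int\psi_i\psi_i^T\,dp$. Every value of $\psi_i$ lies in the range of $\Gamma_i$. Replace $\phi_i$ by $\Gamma_i^{1/2}\phi_i$ and $\psi_i$ by $\Gamma_i^{-1/2}\psi_i$, with the inverse taken on that range. This preserves $f_i$ and gives

$$\int\|\psi_i(p)\|^2dp\le k,\qquad\sum_i\|\phi_i(h)\|^2=\int S(h,p)\,dp\le C.$$

In particular, $\|\phi_i(h)\|\le C$ and $\|\psi_i(p)\|\le C\varepsilon^{-(m+1)/2}$ everywhere, and

$$\sum_i\iint\|\phi_i(h)\|^2\|\psi_i(p)\|^2\,dh\,dp\le C. \tag{12}$$

*Step 2: Two measures.* Let $Z=\{(h,p):\sigma\le z\le2\sigma\}$ and $\mu(X)=|X\cap Z|/\sigma$. Let $\mu_0$ be the distribution of $(h,p)$ when $(h,\xi)$ is uniform and $y=a\cdot\xi+b$. Both are probability measures on $\mathcal H\times\mathcal P$. By (11), $\sigma^2/2\le S\le5\sigma^2$ on $Z$, whereas $\int S\,d\mu_0\le C\varepsilon$.

Apply (8) to indicator functions and average over $s\in[\sigma,2\sigma]$. For every Borel rectangle, this gives

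$$\mu(A'\times B')\le4m\,\mu_0(A'\times B')+C\sigma^{m/2}\sqrt{|A'||B'|}. \tag{13}$$

*Step 3: Selection of one piece.* Put $g_i=f_i/(\|\phi_i\|\|\psi_i\|)$, with pointwise norms, wherever the denominator is nonzero. At each point of $Z$, the terms with $f_i^2\ge\sigma^2/(4N)$ contribute at least $\sigma^2/4$ to $S$. For such a term, $|f_i|\ge\varepsilon^{(m+1)/2}/2$. By Step 1, each of $\|\phi_i(h)\|$, $\|\psi_i(p)\|$ and $|g_i(h,p)|$ then lies in $(2^{1-L},2^L]$, for a fixed integer $L$ with $2\le L\le C\ell$.

A *piece* is a tuple $(i,r,r',\theta)$, where $r,r',\theta$ are powers of two in $[2^{1-L},2^{L-1}]$ and $\theta\le1/2$. There are at most $8NL^3$ pieces. To each, associate the weight $w=(rr'\theta)^2$ and the sets

$$A=\{h:r<\|\phi_i(h)\|\le2r\},\qquad B=\{p:r'<\|\psi_i(p)\|\le2r'\},$$

$$X=Z\cap(A\times B)\cap\{\theta<|g_i|\le2\theta\},\qquad Y=(A\times B)\cap\{|g_i|\ge\theta/2\}.$$

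Summing over all pieces gives

$$\sum w\,\mu(X)\ge c\sigma^2,\qquad\sum w\,\mu_0(Y)\le C\varepsilon,\qquad\sum(rr')^2|A||B|\le CL.$$

The first inequality holds because $f_i^2\le64w$ on $X$. For the second, fix $i,h,p$. At most one pair $(r,r')$ is relevant, and the weights with $\theta\le2|g_i|$ sum to at most $6f_i^2$. The third follows from (12).

By averaging, some piece satisfies

$$w\,\mu(X)\ge c\sigma^2\left(\frac1{NL^3}+\frac{w\,\mu_0(Y)}{\varepsilon}+\frac{(rr')^2|A||B|}{L}\right).$$

Fix this piece and put $\rho=\mu(X)>0$. Since $X$ is nonempty, $w\le5\sigma^2$. The density of $X$ in $A\times B$ is

$$\zeta=\frac{\sigma\rho}{|A||B|}.$$

The three terms above give, respectively,

$$\rho\ge\frac{c}{NL^3}, \tag{14a}$$

$$\mu_0(Y)\le C\ell^{-2K}\rho, \tag{14b}$$

$$\theta^2\zeta\ge\frac{c\sigma^3}{L}. \tag{14c}$$

Inequality (14c) is the volume estimate. It prevents $\theta$ and $\zeta$ from both being small, so the two covering procedures cannot both be inefficient.

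*Step 4: Covering the piece.* Apply Lemma 6 to $g_i$ and $X$. The rectangles obtained are disjoint, lie in $Y$, and have total $\mu$-measure at least $L^{-C}\rho$. Summing (13) over them and using (9) gives

$$L^{-C}\rho\le4m\,\mu_0(Y)+C\sigma^{m/2}\sqrt{D|A||B|}.$$

By (14b), we can fix $K$ so that, for small $\varepsilon$, the first term on the right is at most half of the left side. Square the remaining inequality, and substitute (10) and $|A||B|=\sigma\rho/\zeta$. With $M=\max\{\theta,\zeta\}$, this yields

$$\rho\le L^C\,\frac{\sigma^{m+1}}{\zeta M^{k-2}}. \tag{15}$$

By (14c), $M^3\ge\theta^2\zeta\ge c\sigma^3/L$. Since $k\ge4$,

$$\zeta M^{k-2}\ge\theta^2\zeta\,M^{k-4}\ge L^{-C}\sigma^{k-1}. \tag{16}$$

Thus $\rho\le L^C\sigma^{m+2-k}$. Comparison with (14a) gives $N\ge L^{-C}\sigma^{-(m+2-k)}$, which is the asserted bound. □

### C. Consequences for Sparse Relaxations

The next theorem does not require the constraints to be quadratic. It applies to every polynomial optimization problem in at least four variables whose feasible set has nonempty interior.

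**Theorem 3.** *Fix $q\ge4$, $1\le t\le q-1$, and a set $\mathcal F\subseteq\mathbb R^q$ with nonempty interior. Suppose that a quadratic formulation of $\mathcal F$ has treewidth at most $t$ and satisfies $v(\mathbf w\mathbf w^T)\ge-\varepsilon$ for all unit vectors $\mathbf w\in\mathbb R^{q+1}$. For small $\varepsilon$, its size is at least*

$$\varepsilon^{-(q-\max\{t,3\})/2}(\log(1/\varepsilon))^{-C}.$$

*Proof.* Combine Lemma 1 and Theorem 2, with $m=q-1$ and $k=\max\{t,3\}+1$. □

**Corollary 1.** *If the feasible set of (1) has nonempty interior, $\mathcal D$ is bounded, and $3\le t\le q-1$, then (3) holds for small $\varepsilon$.*

*Proof.* The upper bound is Theorem 1. The dense bound for the objective $\mathbf w\mathbf w^T$ is nonnegative, and $\|\mathbf w\mathbf w^T\|_F=1$ for a unit vector $\mathbf w$. Hence every formulation with loss at most $\varepsilon$ satisfies the hypothesis of Theorem 3. □

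A set has an *$(\mathbb S^k_+)^N$-lift* if it is a linear image of the intersection of $(\mathbb S^k_+)^N$ with an affine space. Define

$$\Delta_n(\varepsilon)=\{\mathbf Y\in\mathbb S^n:\operatorname{trace}\mathbf Y=1,\ \mathbf Y\succeq-\varepsilon\mathbf I\}.$$

This is the dilate of $\Delta_n(0)$ about $\mathbf I/n$ by the factor $1+n\varepsilon$. The notion of approximation below is therefore that of [7], up to rescaling $\varepsilon$.

**Corollary 2.** *Fix $4\le k<n$. Let $N$ be the least integer such that some set between $\Delta_n(0)$ and $\Delta_n(\varepsilon)$ has an $(\mathbb S^k_+)^N$-lift. For small $\varepsilon$,*

$$\varepsilon^{-(n-k)/2}(\log(1/\varepsilon))^{-C}\le N\le C\varepsilon^{-(n-k)/2}.$$

*Proof.* Put $q=n-1$ and $t=k-1$. For the upper bound, take the trace-one matrices $\mathbf Y$ with $\mathbf V_\nu^T\mathbf Y\mathbf V_\nu\succeq0$ for all matrices $\mathbf V_\nu$ in the proof of Theorem 1. These blocks determine $\mathbf Y$ linearly. After the smaller blocks are padded with zeros, they give a lift with at most $C\eta^{-(n-k)}$ factors. The coordinate blocks and the trace condition bound all entries of $\mathbf Y$ by 1 in absolute value. Thus (4) gives $\mathbf Y\succeq-2n\eta^2\mathbf I$, and we take $\eta=\sqrt{\varepsilon/(2n)}$.

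For the lower bound, write $\hat p=(1,p)$ and $z(h,p)=\mathbf w(h)^T\hat p$. The affine function $\mathbf w(h)^T\mathbf Y\mathbf w(h)+\varepsilon\|\mathbf w(h)\|^2$ is nonnegative on the lift, so it has a representation of the form (5). Evaluate this representation at a preimage of $\hat p\hat p^T/\|\hat p\|^2$ and multiply by $\|\hat p\|^2$. As in Lemma 1, the result is a $(k,k^2(N+1),C\varepsilon)$-factorization with $m=n-2$. Theorem 2 applies. □

### D. Final Remarks and Future Work

The assumption $t\ge3$ is needed only in (16). For $t=1$ and $t=2$, which correspond to the rank-2 and rank-3 formulations of [1], Theorem 3 still gives the lower bound $\varepsilon^{-(q-3)/2}$, up to logarithms, when $q\ge4$. Theorem 1 does not match this bound, and no sharp exponent is claimed here for those two cases.

The results concern treewidth, which controls both the block order and the rank guarantee. They do not constrain formulations that have low-rank solutions for some other reason.

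Two questions remain. The first is whether the logarithmic factor in (3) can be removed. The second concerns objectives of higher degree. Theorem 3 applies to any formulation that also handles squares of affine functions, but a matching construction has been given only for quadratic problems.

## V. Conclusions

Consider a fixed QCQP in $q$ variables with a full-dimensional feasible set and a bounded dense relaxation. An objective-independent reformulation of treewidth at most $t$, with $3\le t\le q-1$, can keep the SDP bound to accuracy $\varepsilon$ at size $O(\varepsilon^{-(q-t)/2})$. No such reformulation is smaller by more than a polylogarithmic factor. In this range, the trade-off between sparsity and bound quality raised in [1] has an exact exponent, and a net of subspaces attains it.
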